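\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\sat}{\operatorname{sat}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Safe Control of Euler-Lagrange Systems from Noisy Positions: A Sharp Dimension-Free Threshold for Speed Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurate a position sensor must be to keep a fully actuated Euler-Lagrange (EL) system safe when the model is known only through bounds, the torque and disturbance are bounded, and there is no velocity sensor. The answer is governed by $\rho=\ep\zeta_c/\la_1$, where $\ep$ bounds the position error, $\zeta_c$ is the Coriolis bound, and $\la_1$ is the lower inertia bound. If $\rho<1$, one explicit controller bounds the speed of every such system from every initial state. If $\rho<1/2$, a proxy controller with sufficient torque also enforces position constraints, with a margin of order $\ep$. If $\rho>1$ and there are $n\geq2$ degrees of freedom, every causal controller with bounded torque fails for large enough initial speeds: for any nonempty open set, some admissible system enters that set at arbitrarily high speed. The same failure occurs from arbitrarily small initial speeds, whatever the torque limit, if $\rho>1$ and $n$ is large enough, or if $\rho\geq65$ and $n\geq2$. Thus the dimension-free threshold is exactly $1$ for speed limits, and lies between $1/2$ and $1$ for position constraints.
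\end{abstract}

\section{Introduction}
Control barrier functions (CBFs) turn a safety requirement into a constraint on the input \cite{ames}. Because this constraint involves the model, much work on Euler-Lagrange (EL) systems has aimed to reduce what must be known about the dynamics \cite{singletary,molnar,lanza}. Wang and Xu \cite{wang} obtain safety with a proxy subsystem and an adaptive tracking loop, knowing nothing about the model except an upper bound on the inertia. The ratio $\zeta_c/\la_1$ of the Coriolis bound to the lower inertia bound is one of the quantities they estimate online. Their controller uses the exact position and a velocity signal with a known error bound, which they motivate by numerical differentiation. An encoder, however, has finite resolution. This raises the question of what model information is needed when a position of limited accuracy is the only measurement.

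Existing results leave this question open. Position feedback through a filtered derivative is classical \cite{berghuis,loria}. Recent controllers achieve prescribed error bounds for uncertain systems without velocities \cite{paul,gkesoulis,schaa}, but their guarantees assume exact positions. Encoder quantization is left as future work in \cite{paul}, and sensitivity to noise is noted in \cite{schaa}. Measurement-robust CBFs \cite{dean,nanayakkara} use a model and take a bounded state estimation error as given. On the negative side, there are counterexamples to global stabilization by output feedback \cite{mazenc} and under sensor disturbances \cite{freeman}. Exact limits of feedback \cite{xie} and of noisy experiments \cite{peregudin} are known for scalar discrete-time plants. We are not aware of such a limit for the safe control of uncertain mechanical systems.

We show that the ratio estimated in \cite{wang} sets such a limit. The length $\la_1/\zeta_c$ is a lower bound on the turning radius of an unforced motion, and what matters is how the sensor error $\ep$ compares with it. With $\rho=\ep\zeta_c/\la_1$, the results for controllers with bounded torque are the following.
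\begin{enumerate}
\item For $\rho<1$, a single controller bounds the speed from all initial states. Its torque is proportional to the disturbance bound, and the sensor error needs no regularity (Theorem \ref{th:speed}).
\item For $\rho<1/2$ and sufficient torque, the system can be held within $O(\ep)$ of a proxy, to which any kinematic safety filter can be applied (Theorem \ref{th:joint}).
\item For $\rho>1$ and $n\geq2$ degrees of freedom, each torque limit has a critical initial speed above which no speed limit and no nontrivial position constraint can be enforced (Theorem \ref{th:fast}).
\item This failure occurs from arbitrarily small initial speeds, for every torque limit, if $\rho>1$ and $n\geq n_0(\rho)$, or if $\rho\geq65$ and $n\geq2$ (Theorem \ref{th:slow}). In particular, for $n\geq2$ and any $\ep>0$, safety cannot be guaranteed without a Coriolis bound.
\end{enumerate}
The negative results cover all deterministic causal controllers, including those that adapt, switch, or shake the system to learn its state. The last possibility is the main difficulty in Theorem \ref{th:slow}.

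Section \ref{sec:pre} fixes the setting. Section \ref{sec:pos} constructs the controllers, and Section \ref{sec:neg} proves the impossibility results. Section \ref{sec:ex} evaluates the conditions for a manipulator, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries and Problem Statement}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Differential equations and inequalities hold almost everywhere.

\subsection{Euler-Lagrange Systems}
The plant is
\begin{equation}\label{el}
\dot q=\omega,\qquad M(q)\dot\omega+C(q,\omega)\omega=\tau+d,
\end{equation}
where $q,\omega,\tau\in\R^n$, and $d$ collects gravity and the external disturbance. The inertia matrix $M$ is smooth and symmetric. The matrix $C$ is formed from its Christoffel symbols, so $\dot M=C+C^\top$. Fix constants $0<\la_1<\la_2$ and $\zeta_c,D,\ep>0$.

\begin{property}\label{prop}
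For all $q$ and $\omega$, $\la_1I\preceq M(q)\preceq\la_2I$ and $\|C(q,\omega)\|\leq\zeta_c\|\omega\|$.
\end{property}

\begin{assumption}\label{ass}
The disturbance $d$ and the measured position $y$ are measurable, with $\|d(t)\|\leq D$ and $\|y(t)-q(t)\|\leq\ep$ for all $t$.
\end{assumption}

The designer knows these five constants but not $M$. Set
\begin{equation}
\rho=\frac{\ep\zeta_c}{\la_1},\qquad \kappa=\frac{\la_2}{\la_1},\qquad v_*=\sqrt{\frac{D\ep}{\la_1}}.
\end{equation}

\subsection{Problem Statement}
\begin{definition}
A \emph{controller} with torque limit $\bar\tau<\infty$ is a map $\mathcal K$ that sends each locally bounded measurable signal $y$ to a measurable signal $\tau$ with $\|\tau\|\leq\bar\tau$. It is causal: if $y=y'$ on $[0,T)$, then $\mathcal Ky=\mathcal Ky'$ almost everywhere on $[0,T)$. A \emph{run} is a solution of \eqref{el} with $\tau=\mathcal Ky$, for some $M,d,y$ satisfying Property \ref{prop} and Assumption \ref{ass}.
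\end{definition}

Given $q_0\in\R^n$ and $V_0>0$, consider the initial states
\begin{equation}\label{init}
\|q(0)-q_0\|\leq\ep,\qquad\|\omega(0)\|\leq V_0.
\end{equation}

\begin{problem}\label{p1}
Find a controller and a finite $v_{\max}$ such that every run starting in \eqref{init} satisfies $\|\omega(t)\|\leq v_{\max}$ for all $t$.
\end{problem}

\begin{problem}\label{p2}
Given a safe set $\mathcal C_q=\{q:h(q)\geq0\}\neq\R^n$ with $h$ continuous, find a controller such that every run starting in \eqref{init} stays in $\mathcal C_q$.
\end{problem}

We say that a controller \emph{fails completely} if, for every nonempty open set $\mathcal O\subset\R^n$ and every $v_{\max}$, some run starting in \eqref{init} has $q(T)\in\mathcal O$ and $\|\omega(T)\|>v_{\max}$ at some time $T$. Such a controller solves neither problem, whatever the safe set.

\section{Safe Control Below the Threshold}\label{sec:pos}
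In this section $c\geq1$ denotes constants that depend only on $\rho$ and $\kappa$, and not on $n$. For each sensor error signal, the closed loops below are Carath\'eodory equations with at most prescribed resets. Their solutions are unique, and are global because the torque is bounded.

\subsection{Method Overview}
The controllers apply damping through the filtered derivative of $y$, as in \cite{berghuis,loria}. This signal is a poor estimate of $\omega$, so we never bound its error. Instead we absorb the filter's position error into the momentum, in the manner of a virial identity.

Given $s\in(0,1/2)$, take $\la_1$ as the unit of inertia and $\ep/(1-s)$ as the unit of length. In these units,
\begin{equation}\label{units}
I\preceq M\preceq\kappa I,\qquad\|y-q\|\leq1-s,\qquad\zeta_c=\frac{\rho}{1-s}.
\end{equation}
Consider a filter with gain $a(t)>0$,
\begin{equation}\label{filter}
\dot z=a(y-z),\qquad z(t_0)=y(t_0).
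\end{equation}
The error $e=z-q$ satisfies $\dot e=a\big((y-q-\omega/a)-e\big)$. If $\|\omega\|\leq sa$, then $y-q-\omega/a$ lies in the unit ball. Hence
\begin{equation}\label{ebound}
\|\omega\|\leq sa\ \text{ on }[t_0,t]\quad\Longrightarrow\quad\|e\|\leq1,\ \ \|z-y\|\leq2\ \text{ on }[t_0,t].
\end{equation}

Next let $b$ be an absolutely continuous signal, and define
\[
P=M\omega+b,\qquad\beta=M^{-1}b,\qquad\nu=M^{-1}P=\omega+\beta,\qquad W=\tfrac12P^\top M^{-1}P.
\]
Suppose that $\tau+d+\dot b=-k\omega+f$. Using $\dot M=C+C^\top$ and $\dot W=\nu^\top\dot P-\frac12\nu^\top\dot M\nu$, we obtain
\begin{equation}\label{key}
\dot P=C^\top\omega-k\omega+f,\qquad\dot W=-\beta^\top C\nu+\nu^\top(f-k\omega).
\end{equation}
For $\tau=-k\dot z$ and $b=ke$, the terms of $\dot W$ that are quadratic in $\omega$ add up to at most $-k(1-\zeta_c\|e\|)\|\omega\|^2$. This is where the condition $\rho<1$ comes from.

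\subsection{Speed Limits}
Assume $\rho<1$. Take $s=(1-\rho)/2$ in \eqref{units}, so that $\zeta_c=(1-2s)/(1-s)\leq1-s$. Put $\theta=s^2/(8\sqrt\kappa)$, and let $\sat$ be the projection onto the ball of radius $2$.

\begin{lemma}\label{lem:env}
On $[t_0,t_1]$, let $z_i$ be finitely many filters \eqref{filter} with gains $a_i\geq a>0$, where $a_i$ and $a$ are $C^1$. Let $\tau=\sum_iF_i\sat(z_i-y)+\tau'$ with constants $F_i>0$ and $\|\tau'+d\|\leq B$. Put $k_i=F_i/a_i$ and $k=\sum_ik_i$, and suppose that
\begin{equation}\label{cond}
\max\Big\{2k^2,\ \sum_i|\dot k_i|,\ B,\ \sqrt\kappa\,|\dot a|\Big\}\leq\theta ka.
\end{equation}
If $\sqrt\kappa\,\|\omega(t_0)\|\leq sa(t_0)/4$, then $\|\omega\|<sa$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Work up to the first time at which $\|\omega\|=sa$, if there is one. By \eqref{ebound} the saturations are inactive, so $F_i\sat(z_i-y)=-k_i\dot z_i$. Apply \eqref{key} with $b=\sum_ik_ie_i$ and $f=\tau'+d+\sum_i\dot k_ie_i$. Then $\|\beta\|\leq k$, $\|\omega\|\leq\|\nu\|+k$ and $\|f\|\leq2\theta ka$. Therefore
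\[
\dot W\leq\|\nu\|\Big((1-s)k(\|\nu\|+k)-k\|\nu\|+k^2+\|f\|\Big)\leq\|\nu\|\big(3\theta ka-sk\|\nu\|\big).
\]
Let $N=\sqrt{2W}$, so that $\|\nu\|\leq N\leq\sqrt\kappa\|\nu\|$. Wherever $N\geq sa/2$, we have $sk\|\nu\|\geq4\theta ka$, and thus
\[
\dot N\leq-\theta ka/\sqrt\kappa\leq-|\dot a|\leq s\dot a/2.
\]
Since $k\leq\theta a/2<sa/4$, initially $N\leq\sqrt\kappa\|\omega\|+k<sa/2$. Hence $N\leq sa/2$ throughout. This gives $\|\omega\|\leq N+k<3sa/4$, so the value $sa$ is never reached.
\end{proof}

The controller has two filters. One sweeps down through all speed scales, and the other holds the system once it is slow. Define
\begin{equation}\label{ctrl1}
\tau=F_1\sat(z_1-y)+F_2\sat(z_2-y)
\end{equation}
with the parameters
\begin{gather*}
F_1=\frac D\theta,\qquad F_2=\frac{D+2F_1}\theta,\qquad\bar\tau=2F_1+2F_2,\qquad\gamma=\frac{\theta F_2}{\sqrt\kappa},\\
a_*=2\sqrt{F_2/\theta},\qquad a_1=4\sqrt\kappa\,a_*,\qquad\Lambda=1+\frac{8\sqrt\kappa(\bar\tau+D)}{s\gamma}.
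\end{gather*}
The gain $a_1$ is constant. Time is divided into sweeps $[t_j,t_{j+1})$, $j\geq0$, with $t_0=0$. At $t_j$ both filters are reset to $y(t_j)$. During sweep $j$, the gain $a_2$ falls at rate $\gamma$ from $A_j=\Lambda^ja_1$ to $a_*$.

\begin{theorem}\label{th:speed}
Suppose that $\rho<1$. The controller \eqref{ctrl1} has torque limit at most $cD$, and every run satisfies, in the original units,
\[
\|\omega(t)\|\leq c\big(\|\omega(0)\|+v_*\big)\ \text{ for }t\geq0,\qquad
\|\omega(t)\|\leq cv_*\ \text{ for }t\geq c\la_1\|\omega(0)\|/D.
\]
In particular, this one controller solves Problem \ref{p1} for all $V_0$.
\end{theorem}

\begin{proof}
Note that $\theta a_*^2=4F_2\geq\gamma$ and $F_1\leq F_2$.

\emph{Capture.} Suppose that $\sqrt\kappa\|\omega(t_j)\|\leq sA_j/4$. Apply Lemma \ref{lem:env} to the second filter alone, with $a=a_2$ and $B=D+2F_1$. Here $ka=F_2$, $B=\sqrt\kappa|\dot a|=\theta F_2$ and $|\dot k|=k\gamma/a$, so \eqref{cond} holds. Thus $\|\omega\|<sa_2$ during the sweep, and $\|\omega(t_{j+1})\|\leq sa_*$.

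\emph{Retention.} Suppose that $\|\omega(t_j)\|\leq sa_*$. Then $\sqrt\kappa\|\omega(t_j)\|\leq sa_1/4$, so capture applies again. On the part of the sweep where $a_2\geq a_1$, apply Lemma \ref{lem:env} to both filters, with $a=a_1$ and $B=D$. Here $F_1\leq ka\leq2F_2$ and $\sum_i|\dot k_i|\leq k\gamma/a$, so \eqref{cond} holds and $\|\omega\|<sa_1$. On the rest of the sweep, $\|\omega\|<sa_2\leq sa_1$. By induction, $\|\omega(t)\|\leq sa_1$ for all $t\geq t_j$.

\emph{Capture occurs.} The energy identity $\frac{d}{dt}\frac12\omega^\top M\omega=\omega^\top(\tau+d)$ gives
\begin{equation}\label{energy}
\|\omega(t)\|\leq\sqrt\kappa\|\omega(0)\|+(\bar\tau+D)t.
\end{equation}
Since $t_j\leq A_j/((\Lambda-1)\gamma)$, we get $\sqrt\kappa\|\omega(t_j)\|\leq\kappa\|\omega(0)\|+sA_j/8$. So capture applies at the first $j$ with $A_j\geq8\kappa\|\omega(0)\|/s$. If $j=0$, then $\|\omega\|\leq sa_1$ at all times. Otherwise $A_j\leq8\Lambda\kappa\|\omega(0)\|/s$, so $t_{j+1}\leq c\|\omega(0)\|/D$. Then \eqref{energy} gives $\|\omega\|\leq c\|\omega(0)\|$ before $t_{j+1}$, and retention gives $\|\omega\|\leq sa_1$ afterwards. Finally $sa_1\leq c\sqrt D$, and restoring the units proves the theorem.
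\end{proof}

\subsection{Position Constraints}
Following the idea of a proxy subsystem in \cite{wang}, we let a virtual point $p(t)$ carry the constraint and tie the system to it. The proxy may be any absolutely continuous signal generated causally by the controller.

Assume $\rho<1/2$, and choose any speed $v\geq\max\{V_0,v_*\}$. Take $s=1/2-\rho$ in \eqref{units}, so that $\zeta_c\leq(1-s)/2$. Choose the unit of time so that $v=s/2$; then $D\leq v^2/(1-s)\leq1$. In these units the control law is
\begin{equation}\label{ctrl2}
\tau=-\dot z-\frac{z-p}{\kappa},\qquad\dot z=a(y-z),\quad z(0)=y(0),\qquad a=\frac{120\sqrt\kappa}{s^3},
\end{equation}
with $\tau$ saturated at norm $3a$.

\begin{theorem}\label{th:joint}
Suppose that $\rho<1/2$, $v\geq\max\{V_0,v_*\}$, $p(0)=y(0)$ and $\|\dot p\|\leq v$. The controller \eqref{ctrl2} has torque limit at most $c\la_1v^2/\ep$. Every run with $\|\omega(0)\|\leq V_0$ satisfies, in the original units and for all $t$,
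\[
\|\omega(t)\|\leq cv,\qquad\|q(t)-p(t)\|\leq R\triangleq\frac{230\,\kappa\,\ep}{(1/2-\rho)^2}.
\]
Hence $q$ stays in $\mathcal C_q$ as long as the closed ball of radius $R$ about $p$ does.
\end{theorem}

\begin{proof}
Work on the maximal initial interval where $\|\omega\|\leq sa$ and $\|z-p\|\leq\kappa a$. There \eqref{ebound} holds and the saturation is inactive. Apply \eqref{key} with $k=1$, $b=e$ and $f=d-(z-p)/\kappa$. Put $r=q-p$ and $x=r+P$. Then
\[
z-p=r+e=x-M\omega,\qquad\|r\|\leq\|x\|+\kappa\|\omega\|+1.
\]
We have $\|\beta\|\leq1$, $\|f+r/\kappa\|\leq2$ and $\|\dot p\|\leq s/2$. In the following sum the terms $\pm\omega^\top r/\kappa$ cancel:
\begin{align*}
\frac d{dt}\Big(W+\frac{\|r\|^2}{2\kappa}\Big)
&\leq-(1-\zeta_c)\|\omega\|^2+\tfrac72\|\omega\|+2+\Big(1+\frac s2\Big)\frac{\|r\|}\kappa\\
&\leq-(1-\zeta_c)\|\omega\|^2+5\|\omega\|+4+\Big(1+\frac s2\Big)\frac{\|x\|}\kappa.
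\end{align*}
Moreover $\dot x=C^\top\omega+d-\dot p+(M\omega-x)/\kappa$, so
\[
\frac d{dt}\|x\|\leq\zeta_c\|\omega\|^2+\|\omega\|+2-\frac{\|x\|}\kappa.
\]
Let $H=W+\|r\|^2/(2\kappa)+(1+s)\|x\|$. Since $(2+s)\zeta_c\leq1-s/2$,
\[
\dot H\leq-\frac s2\|\omega\|^2+7\|\omega\|+7-\frac{s\|x\|}{2\kappa}
\leq-\frac s4\|\omega\|^2-\frac{s\|x\|}{2\kappa}+\frac{53}s.
\]
Thus $\dot H\leq0$ outside the region where $\|\omega\|\leq15/s$ and $\|x\|\leq106\kappa/s^2$. In that region $\|r\|\leq114\kappa/s^2$ and $\sqrt{2W}\leq\sqrt\kappa\|\omega\|+1$, which give $H\leq6600\kappa/s^4$. The initial state lies in the region, because $x(0)=M\omega(0)$. So $H\leq6600\kappa/s^4$ throughout, and
\[
\|r\|\leq115\kappa/s^2,\qquad\|\omega\|\leq\sqrt{2H}+1\leq116\sqrt\kappa/s^2<sa,\qquad\|z-p\|\leq\|r\|+1<\kappa a.
\]
The interval is therefore the whole run. The unit of length is at most $2\ep$ and the unit of speed is $2v/s$, which gives the stated bounds.
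\end{proof}

\begin{remark}
If $h$ is $C^1$ and $L_h$-Lipschitz, it suffices to keep $h(p)\geq L_hR$. This is a CBF problem for the single integrator $\dot p=\mu$, and $\mu=0$ is always feasible on that set. A task space constraint is handled in the same way, after composing $h$ with Lipschitz forward kinematics.
\end{remark}

\begin{corollary}\label{cor:brake}
If $\rho<1/2$, then for every $V_0$ a controller with torque limit $cD$ keeps all runs starting in \eqref{init} within distance $c(\ep+\la_1V_0^2/D)$ of $q_0$.
\end{corollary}

\begin{proof}
Use \eqref{ctrl1} until $T=c\la_1V_0/D$. The distance traveled is at most $c(V_0+v_*)T$, which has the stated order, and the speed at $T$ is at most $cv_*$. Then switch to \eqref{ctrl2} with $v=cv_*$ and $p\equiv y(T)$.
\end{proof}

\section{Impossibility Above the Threshold}\label{sec:neg}
Throughout this section $n\geq2$, $\rho>1$, and $\mathcal K$ is an arbitrary controller with torque limit $\bar\tau$.

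\subsection{Method Overview}
We first construct the motion of a point mass that may steer, without doing work, with bounded curvature. The disturbance supplies energy while the motion stays too close to $y$ for the controller to remove it. Only afterwards do we construct an inertia matrix whose Coriolis force does the steering.

Choose $m_0\in(\la_1,\la_2)$ and $K<\zeta_c/m_0$; the product $\ep K$ can be given any value in $(1,\rho)$. Take $m_0$ as the unit of inertia and $1/K$ as the unit of length, and scale time so that $D=2$. Now $\la_1<1<\la_2$ and $\zeta_c>1$, and $\ep$ is a number of our choice in $(1,\rho)$.

\begin{definition}
Let $y$ be piecewise constant on $[0,T]$ with finitely many jumps, and let $u=\mathcal Ky$. A \emph{steered motion} is a solution of
\begin{equation}\label{steer}
\dot q=v,\qquad\dot v=u+w+d,\qquad w\perp v,\quad\|w\|\leq\|v\|^2,\quad\|d\|\leq1,
\end{equation}
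with $w,d$ measurable. It is \emph{hidden} if $\sup_t\|q-y\|<\ep$.
\end{definition}

We say that $y$ \emph{follows} a path $Y$ if $y$ is obtained from $Y$ by sampling and holding. Each path used below solves an equation driven by $u$, and its speed is bounded a priori on bounded intervals because $\|u\|\leq\bar\tau$. By causality, $y$, $u$ and $Y$ can be constructed one sampling interval at a time. A short sampling period makes $\|y-Y\|$ as small as we wish.

Two freedoms will be used repeatedly. Once $y$ is fixed on an interval, we may inspect $u$ on the whole interval before choosing $w$ and $d$. We may also cut $y$ at any time and continue it differently, without changing the earlier values of $u$.

\begin{lemma}\label{lem:real}
Every hidden steered motion on $[0,T]$ is a $C^1$ limit of runs with the same measurement $y$.
\end{lemma}

\begin{proof}
Write $w=\Gamma(g,v)$, where $\Gamma(g,v)=\|v\|^2g-(g^\top v)v$ and $g$ is measurable with $\|g\|\leq1$. Call $\ddot q-u-\Gamma(g,\dot q)$ the \emph{residual}; its norm is at most $1$. Suppose that $\tilde g$ is close to $g$ in $L^1$, $\|\tilde g\|\leq1$, and $\psi$ is small in $C^2$. Put
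\begin{equation}\label{mod}
\tilde q(t)=q(t)+\psi(t)+\int_0^t(t-t')\,\Gamma(\tilde g-g,\dot q)(t')\,dt'.
\end{equation}
Then $\tilde q$ is $C^1$-close to $q$. The residual changes by $\ddot\psi+\Gamma(\tilde g,\dot q)-\Gamma(\tilde g,\dot{\tilde q})$, which is uniformly small. We make three such modifications.

First, we make $g$ continuous.

Second, we add $\psi(t)=t\xi$ for a small $\xi\in\R^n$. Choose $-\xi$ outside the image of the Lipschitz curve $\dot q$, which is a null set. By Sard's theorem \cite{sard}, we may also take $-\xi$ to be a regular value of the $C^1$ map $(t,t')\mapsto(q(t)-q(t'))/(t-t')$, $t'<t$, not attained for $t'=0$ or $t=T$. The new curve has nonvanishing velocity. If $n\geq3$, it is injective. If $n=2$, its self-crossings are transversal, and hence finite in number.

Third, we multiply $g$ by a continuous cutoff that vanishes near the crossing times and equals $1$ outside a set of small measure. We take $\psi$ in \eqref{mod} to be the interpolation polynomial that leaves $q$ unchanged at those times. A small $C^1$ perturbation has exactly one pair of crossing times near each transversal pair, and no others. So the crossing times are unchanged.

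Now $g^\perp=g-(g^\top\dot q)\dot q/\|\dot q\|^2$ defines a continuous vector field on the compact curve $q([0,T])$. It is normal to the curve, has norm at most $1$, and vanishes near the multiple points. Hence $g^\perp(x)^\top(x'-x)=o(\|x'-x\|)$, uniformly for $x,x'$ on the curve. Under this condition, Whitney's extension theorem \cite{whitney} gives $\phi_0\in C^1(\R^n)$ with $\phi_0=0$ and $\nabla\phi_0=g^\perp$ on the curve.

Let $\chi$ be a smooth cutoff that equals $1$ near the curve and has compact support in $\{\|\nabla\phi_0\|<(1+\zeta_c)/2\}$. For small $\eta>0$, the function $\eta\chi\sin(\phi_0/\eta)$ is bounded by $\eta$. Its gradient is bounded by $\zeta_c$ and equals $g^\perp$ on the curve. Let $\phi$ be a fine mollification of this function, and set
\[
M=(1+2\phi)I,\qquad\text{so that}\qquad C(q,\omega)=(\nabla\phi^\top\omega)I+\omega\nabla\phi^\top-\nabla\phi\,\omega^\top.
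\]
The skew part of $C$ has squared norm $\|\nabla\phi\|^2\|\omega\|^2-(\nabla\phi^\top\omega)^2$, and the symmetric part is scalar. Therefore $\|C\|=\|\nabla\phi\|\|\omega\|$, and Property \ref{prop} holds.

Along the curve, $M$ is uniformly close to $I$ and $C\dot q$ is uniformly close to $-\Gamma(g,\dot q)$. So $M\ddot q+C\dot q-u$ is uniformly close to the residual and has norm at most $2=D$. Take it as the disturbance in \eqref{el}. The bound $\|q-y\|\leq\ep$ survives the modifications because it was strict.
\end{proof}

\subsection{Failure from Large Initial Speeds}
\begin{lemma}\label{lem:spin}
There is a speed $V_c$, depending only on $\ep$ and $\bar\tau$, with the following property. A hidden steered motion that reaches speed at least $V_c$ can be continued, still hidden, to reach any given point at arbitrarily high speed.
\end{lemma}

\begin{proof}
Let $\gamma$ be a unit-speed $C^1$ curve of length $L$, made of segments and circular arcs of curvature at most $k_0<1$. Suppose that the motion is at $\gamma(0)$ with velocity $\sigma\gamma'(0)$, where $\sigma^2>2\bar\tau L+\bar\tau/(1-k_0)$. Then it can run along $\gamma$. Indeed, take $q=\gamma(l(t))$ with
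\[
\ddot l=u^\top\gamma'+1,\qquad d=\gamma',\qquad w=\dot l^2\gamma''-(I-\gamma'\gamma'^\top)u.
\]
Since $\dot l^2\geq\sigma^2-2\bar\tau L$, we have $\|w\|\leq k_0\dot l^2+\bar\tau\leq\dot l^2$.

Choose an integer $N$ and radii $1<r<r'<\ep$ with $r'=r(1+1/(2N))$. Draw two nested coplanar circles with these radii, both tangent to the current velocity at the current position. From now on hold $y$ at the center of the larger circle. This fixes $u$, and motions on either circle are hidden.

Let $L_0=2\pi r'N=2\pi rN+\pi r$. Choose an integer $N'>N$ with $L=2\pi rN'\geq\bar\tau(L_0+\pi r)+2$. Consider two closed paths. The first makes $N'$ laps of the small circle. The second makes $N$ laps of the large circle and then $N'-N$ laps of the small one. Their lengths are $L$ and $L+\pi r$, and their unit tangents are opposite at every arc length in $[L_0,L]$.

Suppose that either path is entered at time $t_0$ with a large speed $\sigma$. It is traversed in time $O(1/\sigma)$, with $\dot l=\sigma+O(1/\sigma)$ and $l=\sigma(t-t_0)+O(1/\sigma^2)$. Since $\gamma'$ is Lipschitz, the work done by $u$ is
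\[
\int u(t_0+l/\sigma)^\top\gamma'(l)\,dl+o(1)\qquad(\sigma\to\infty),
\]
uniformly in $u$ and $t_0$. In the sum over the two paths, the integrals over $[L_0,L]$ cancel. So, for $\sigma$ at least some $V_c$, the work on one of the paths is at least $-\bar\tau(L_0+\pi r)-1$. The disturbance does work at least $L$. That path therefore returns the motion to the same point and direction, with $\sigma^2/2$ larger by at least $1$.

Repeating this makes $\sigma$ as large as we wish. Finally, run along a fixed curve of curvature at most $1/2$ to the given point, with $y$ following $q$.
\end{proof}

\begin{theorem}\label{th:fast}
Suppose that $n\geq2$ and $\rho>1$. For every $\bar\tau$ there is a speed $V_c$ such that, if $V_0>V_c$, every controller with torque limit $\bar\tau$ fails completely.
\end{theorem}

\begin{proof}
Start at $q_0$ with speed $V_c$, and apply Lemmas \ref{lem:spin} and \ref{lem:real}.
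\end{proof}

\subsection{Failure from Arbitrarily Small Initial Speeds}
At low speed the controller can overpower the steering. It could try to push the system out of the sensor's error ball, learn the velocity, and cancel it. The next theorem shows that this does not move the threshold in high dimension, and moves it by at most a constant factor in every dimension $n\geq2$.

\begin{theorem}\label{th:slow}
For each $\rho>1$ there is an integer $n_0(\rho)$ with the following property. Suppose that either\\
(i) $\rho\geq65$ and $n\geq2$, or\\
(ii) $\rho>1$ and $n\geq n_0(\rho)$.\\
Then, for every $V_0>0$, every controller fails completely, whatever its torque limit.
\end{theorem}

By Lemmas \ref{lem:real} and \ref{lem:spin}, it suffices to construct hidden steered motions that start in the interior of \eqref{init} and reach arbitrarily high speed. Both constructions steer in the way a magnetic field steers a charged particle. This law is linear in the velocity, so $u$ drops out of the difference of two motions. We identify the first $2m$ coordinates with $\mathbb C^m$. In the other coordinates all motions coincide and obey $\ddot q=u$, so we suppress them.

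\begin{proof}[Proof of case (i)]
Take $m=1$ and $\ep=64.9>20\pi+2$. The steering $w=i\Omega v$ is allowed whenever $|\Omega|\leq|v|$. A \emph{pair of size $\sigma$} consists of two hidden steered motions with the same $y$ whose final states satisfy
\[
|v_+-v_-|=2\sigma,\qquad|q_+-q_-|\leq10\pi+4.
\]
At time $0$, the states $q_\pm=q_0$, $v_\pm=\pm V_0/2$ form a pair. We show that a pair of size $\sigma$ yields one of size $\sigma+\min\{\sigma,1/\sigma\}$. The sizes then tend to infinity, and one member of each pair has speed at least $\sigma$.

\emph{Splitting.} In this step $d=0$, so we may shift and rescale time and rotate the plane to have $v_+(0)-v_-(0)=2$. On $[0,5\pi]$ continue both motions by
\[
\dot v_\pm=u+i\Omega v_\pm,\qquad\Omega=\min\{1/4,|v_+|,|v_-|\},
\]
with $y$ following their midpoint. Then $v_+-v_-=2e^{i\Theta}$, where $\Theta(t)=\int_0^t\Omega$. We claim that one of the two motions has a second continuation $(\hat q,\hat v)$, for the same $u$, whose velocity differs from that of its first continuation by at least $2$ at some time in $[0,5\pi]$.

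Suppose first that $\Theta$ reaches $\pi$. The unsteered continuations $v^0_\pm$ satisfy $v^0_+-v^0_-=2$. At that time $(v^0_+-v_+)-(v^0_--v_-)=4$, which proves the claim.

Otherwise $\int_0^{5\pi}\Omega<\pi$, so the set $\{\Omega=1/4\}$ has measure less than $4\pi$. By symmetry we may assume that $|v_-|<1/4$ on a set $E$ of measure $\pi/2$. Let $\hat v(0)=v_+(0)$ and $\dot{\hat v}=u+i\hat\Omega\hat v$, where
\[
\hat\Omega=\Omega-1\ \text{ on }E,\qquad\hat\Omega=\min\{\Omega,|\hat v|\}\ \text{ off }E.
\]
The function $\xi=e^{-i\Theta}(\hat v-v_-)$ satisfies $\xi(0)=2$ and $\dot\xi=i(\hat\Omega-\Omega)e^{-i\Theta}\hat v$. On $E$ this gives $|\dot\xi+i\xi|=|v_-|<1/4$. Off $E$ it gives $|\dot\xi|\leq\Omega^2/4\leq\Omega/16$. Consequently
\[
\big|\xi(t)-2e^{-i|E\cap[0,t]|}\big|\leq\frac\pi8+\frac\pi{16}<0.6.
\]
On $E$ we get $|\hat v|\geq2-0.6-0.25>|\hat\Omega|$, so the steering is allowed. At time $5\pi$ we get $|\hat v-v_+|=|\xi-2|\geq2\sqrt2-0.6>2$. This proves the claim.

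Stop when the two continuations first differ in velocity by $2$, and keep only these two. Until then they are within $10\pi$ of each other, and the first is within $(5\pi+2)+5\pi$ of the midpoint that $y$ follows. Both are therefore hidden.

\emph{Boosting.} Return to the previous time scale. Set $w=0$, and apply opposite unit disturbances along the velocity difference for a time $\min\{\sigma,1/\sigma\}$, with $y$ following the new midpoint. The size grows by the stated amount. The relative speed is at most $4\sigma$, so the separation grows by at most $4$. The result is again a pair.
\end{proof}

\begin{proof}[Proof of case (ii)]
Take $\ep=(1+\rho)/2$. Choose $s\in(0,1/6)$ with $r=1/(1-3s)<\ep$, and put $b=(\ep-r)/4$. Constants in $O(\cdot)$ depend only on $s$. We will choose $\beta,\delta\in(0,s/2)$ small in terms of $s$ and $b$, and then $\eta\in(0,s/2)$ small in terms of $\beta$ and $\delta$. Set
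\[
N=\lceil3/(\beta\eta^3)\rceil,\qquad m=2N+2,\qquad n_0=2m.
\]
Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb C^m$, and let $\langle\cdot,\cdot\rangle$ be the real inner product.

The motion will circle a reference point $Y$ at radius about $r$, in a coordinate plane that the controller hardly excites. The construction proceeds in blocks, each of which doubles the circling speed $\sigma$.

\emph{Step 1: the reference.} Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, with $\chi=0$ on $[0,s/2]$ and $\chi=1$ on $[s,\infty)$. Let $y$ follow $Y$, where
\begin{equation}\label{ref}
\dot Y=V,\qquad\dot V=u+i\Omega V-\alpha\frac{\sigma^2V}{\|V\|^2},\qquad\dot\sigma=\alpha\sigma+\iota,\qquad\dot\Theta=\Omega\triangleq\frac\sigma r.
\end{equation}
A block starts with $\sigma=\sigma_0$ and an angle $\psi=0$, and has two stages.
\begin{itemize}
\item In the first stage, $\mu=\sigma\chi(\|V\|/\sigma)$, $\alpha=\beta\mu$, $\iota=1$ and $\dot\psi=0$. It ends when $\sigma=2\sigma_0$.
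\item In the second stage, $\mu=\sigma$, $\alpha=\iota=0$ and $\dot\psi=\beta\mu$. It ends when $\psi=\pi/2$.
\end{itemize}
Terms containing $\alpha$ are read as zero where $\alpha=0$. Both stages take finite time. Since $\alpha\leq\dot\sigma/\sigma$, over one block
\begin{equation}\label{clock}
\int\mu\,dt\leq(\ln2+\pi/2)/\beta\leq3/\beta.
\end{equation}

Call an index $j$ \emph{exposed} in the block if the integral of $\mu$ over $\{t:|V_j|>\eta\|V\|\}$ exceeds $\eta$. At each time at most $\eta^{-2}$ indices satisfy $|V_j|>\eta\|V\|$. By \eqref{clock}, at most $N$ indices are exposed.

\emph{Step 2: the induction hypothesis.} For a steered motion $(q,v)$, define its guiding center relative to $Y$ by
\[
x=q-Y+\frac{ir}{\sigma}(v-V).
\]
We require that at the start of each block there are $N+1$ hidden steered motions with the same $y$, labeled by distinct indices $j$, such that
\begin{equation}\label{hyp}
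\|v-V-\sigma e^{i\Theta}\mathbf e_j\|\leq\delta\sigma,\qquad\|x\|\leq b.
\end{equation}
At time $0$ this holds with $Y=q_0$, $V=0$, $\Theta=0$, $\sigma=V_0/2$, and the initial states $q=q_0-ir\mathbf e_j$, $v=\sigma\mathbf e_j$.

Given \eqref{hyp}, solve \eqref{ref} over the whole block. Choose a label $j$ that is not exposed. There are at least $N+1$ unexposed indices $l\neq j$. We continue motion $j$ once for each of $N+1$ such indices, and label the result $l$.

\emph{Step 3: the steering.} Fix $l$, and put
\[
\xi=\cos\psi\,\mathbf e_j+\sin\psi\,\mathbf e_l,\qquad\nu=\sigma e^{i\Theta}\xi,\qquad\bar v=V+\nu,\qquad d=\iota e^{i\Theta}\xi.
\]
By \eqref{ref}, the target velocity $\bar v$ satisfies
\[
\dot{\bar v}=u+i\Omega\bar v+w'+d,\qquad w'=\alpha\Big(\nu-\frac{\sigma^2V}{\|V\|^2}\Big)+\sigma e^{i\Theta}\dot\xi.
\]
Since $\alpha=0$ unless $\|V\|\geq s\sigma/2$, we have $\|w'\|=O(\beta\mu\sigma)$. The energy that \eqref{ref} removes from $V$ is exactly the energy that $\alpha$ adds to $\nu$, so
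\[
\langle w',\bar v\rangle=\alpha\Big(1-\frac{\sigma^2}{\|V\|^2}\Big)\langle\nu,V\rangle+\langle\sigma e^{i\Theta}\dot\xi,V\rangle.
\]
Call a time \emph{good} if $|V_j|,|V_l|\leq\eta\|V\|$, and \emph{bad} otherwise. At good times $|\langle\nu,V\rangle|\leq2\eta\sigma\|V\|$, and hence
\begin{equation}\label{good}
\|\bar v\|^2\geq(1-2\eta)(\sigma^2+\|V\|^2),\qquad|\langle w',\bar v\rangle|/\|\bar v\|=O(\eta\mu\sigma).
\end{equation}
At good times define a skew-symmetric real operator $S$ by
\[
Sz=\frac{\langle\bar v,z\rangle w'-\langle w',z\rangle\bar v}{\|\bar v\|^2},
\]
and at bad times put $S=0$. Then $\|S\|=O(\beta\mu)$, so $\|S\|\leq s\sigma$ for small $\beta$. Continue the motion with the disturbance $d$ above and the steering
\[
w=(i\Omega+S)v\ \text{ at good times},\qquad w=i\min\{\Omega,\|v\|\}\,v\ \text{ at bad times}.
\]

\emph{Step 4: the velocity error.} Let $\Delta=v-\bar v$, and work on the maximal initial interval of the block where $\|\Delta\|\leq s\sigma$. At good times \eqref{good} gives
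\[
\|v\|\geq(1-2s)\sigma=\Omega+s\sigma\geq\Omega+\|S\|.
\]
So $w$ satisfies \eqref{steer} at good times, and it does so at bad times by definition. Write $\dot\Delta=(i\Omega+S)\Delta+f$.

At good times $f=S\bar v-w'=-\langle w',\bar v\rangle\bar v/\|\bar v\|^2$, so $\|f\|=O(\eta\mu\sigma)$.

At bad times $f=-i\max\{\Omega-\|v\|,0\}\,v-w'$. If $\|V\|\leq s\sigma$, the first term vanishes, because $\|v\|\geq(1-2s)\sigma>\Omega$. Otherwise $\mu=\sigma$, and that term has norm at most $\Omega^2/4\leq\mu\sigma$. In both cases $\|f\|=O(\mu\sigma)$.

Neither $j$ nor $l$ is exposed, so the integral of $\mu$ over the bad times is at most $2\eta$. With \eqref{clock} we get $\int\|f\|\,dt=O(\eta\sigma_0/\beta)$, which is at most $\delta\sigma_0$ for small $\eta$. Since $i\Omega+S$ is skew-symmetric,
\begin{equation}\label{delta}
\|\Delta\|\leq\delta\sigma_0+\int\|f\|\,dt\leq2\delta\sigma_0<s\sigma.
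\end{equation}
The interval is therefore the whole block.

\emph{Step 5: the position error.} We have $x=q-Y+ire^{i\Theta}\xi+ir\Delta/\sigma$. Differentiating and using $r\Omega=\sigma$,
\[
\dot x=ire^{i\Theta}\dot\xi+\frac{ir}\sigma\Big(S\Delta+f-\frac{\dot\sigma}\sigma\Delta\Big).
\]
The first term is present only in the second stage, where $d\Theta/d\psi=1/(\beta r)$. Integration by parts in $\psi$ shows that its integral over any subinterval is $O(\beta)$. The second term has integral $O(\delta)$, by \eqref{delta} and the bounds $\int\|S\|\,dt=O(1)$, $\int\|f\|\,dt\leq\delta\sigma_0$ and $\int\dot\sigma/\sigma\,dt=\ln2$. For small $\beta$ and $\delta$, the center $x$ thus stays within $b$ of its initial value $x_0$, and $2r\delta\leq b$. It follows that
\[
\|q-Y\|\leq\|x\|+r(1+2\delta)\leq r+3b<\ep,
\]
so the motion is hidden.

At the end of the block $\xi=\mathbf e_l$ and $\sigma=2\sigma_0$. Hence \eqref{delta} is the first inequality of \eqref{hyp} for the label $l$. All $N+1$ continuations share the same $x_0$, so replacing $Y$ by $Y+x_0$ restores the second inequality. This closes the induction.

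By \eqref{hyp}, two motions with different labels differ in velocity by at least $(\sqrt2-2\delta)\sigma$. Since $\sigma$ doubles in every block, the speeds are unbounded.
\end{proof}

Combining Theorems \ref{th:speed}, \ref{th:fast} and \ref{th:slow} locates the threshold.

\begin{corollary}\label{cor:main}
Fix $\la_1,\la_2,\zeta_c,D,\ep$ with $\rho\neq1$.\\
(i) For each $V_0>0$, Problem \ref{p1} is solvable in every dimension if and only if $\rho<1$.\\
(ii) For each $n\geq2$, Problem \ref{p1} is solvable for all $V_0$ with a common torque limit if and only if $\rho<1$.
\end{corollary}

By Corollary \ref{cor:brake}, the two corresponding thresholds for keeping the position in a bounded set lie in $[1/2,1]$.

\begin{remark}
If no Coriolis bound is known, the class of plants contains the class with $\rho=65$. So for $n\geq2$ and any $\ep>0$, every controller with bounded torque fails completely, even if $\la_1$, $\la_2$ and $D$ are known and $\kappa$ is arbitrarily close to $1$.
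\end{remark}

\begin{remark}
Suppose that a signal $\hat\omega$ with $\|\hat\omega-\omega\|\leq D_1$ is available, as in \cite{wang}. The torque $\tau=-2D\hat\omega/\max\{\|\hat\omega\|,D_1\}$ gives $\omega^\top(\tau+d)\leq0$ whenever $\|\omega\|\geq4D_1$, so it bounds the speed for every $\rho$. Under the hypotheses of Theorem \ref{th:slow}, therefore, no causal differentiator or observer driven by $y$ and $\tau$ can guarantee such a bound in closed loop. A velocity sensor, however large its error bound, carries information that the position sensor cannot supply.
\end{remark}

\section{Example}\label{sec:ex}
The two-link arm of \cite{wang}, with unit masses and lengths, has
\[
M=\begin{bmatrix}\frac53+\cos q_2&\frac13+\frac12\cos q_2\\[2pt]\frac13+\frac12\cos q_2&\frac13\end{bmatrix},\qquad
C=\frac{\sin q_2}2\begin{bmatrix}-\omega_2&-\omega_1-\omega_2\\\omega_1&0\end{bmatrix}.
\]
Here $\det M\geq7/36$ and $\operatorname{tr}M\leq3$, so we may take $\la_1=7/108$ and $\la_2=3$. The Frobenius norm of $C$ gives $\zeta_c=\sqrt3/2$. Thus $\la_1/\zeta_c\approx0.0748$ rad. Theorem \ref{th:speed} applies for $\ep\leq0.074$ rad, and Theorem \ref{th:joint} for $\ep\leq0.037$ rad. The gains and the margin $R$ in those theorems are very conservative and are not intended as tuning rules.

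For $\ep\geq0.075$ rad, Theorem \ref{th:fast} shows that these bounds alone cannot support a global guarantee. This is a statement about the class of plants. The plant built in Lemma \ref{lem:real} depends on the controller and need not be a serial arm.

\section{Conclusion}\label{sec:con}
For EL systems known through inertia, Coriolis and disturbance bounds, safety by position feedback with bounded torque is governed by $\rho=\ep\zeta_c/\la_1$. For speed limits the threshold is exactly $1$, in both senses of Corollary \ref{cor:main}. For position constraints it is determined within a factor of two. Three cases are not settled here: the boundary value $\rho=1$, position constraints for $1/2\leq\rho\leq1$, and small initial speeds when $1<\rho<65$ and $2\leq n<n_0(\rho)$.

\end{document}
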